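# The least order of a derivative hypothesis for second-order mixed symmetric duality with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The non-differentiable second-order mixed symmetric dual programmes of Kailey and Gupta are studied for smooth kernels. Let $m_1$ and $m_2$ be the numbers of $y$-variables in the Wolfe and Mond-Weir blocks. The third-derivative hypothesis of their strong duality theorem is shown to be incompatible with its other assumptions whenever $m_1\ge1$. Retaining their non-degeneracy assumptions, we determine the least $k$ for which a satisfiable condition on the $y$-derivatives of orders $2,\dots,k$ at the solution gives their conclusion for all cones and square root terms. No such $k$ exists if $m_1=1$ or $m_2=2$. It is two if $(m_1,m_2)=(0,1)$, and exactly five in all other cases with $m_1+m_2\ge1$. The answer is the same under their weak duality assumptions, for both local and global solutions. For local solutions, the weakest fifth-order condition is identified.

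**Keywords:** symmetric duality, mixed second-order duality, strong duality, Taylor jets, cone constraints

## INTRODUCTION

Symmetric duality in non-linear programming goes back to Dantzig et al. [1], and second-order duals to Mangasarian [2] and Mond [3]. Gulati et al. [4] treated Wolfe and Mond-Weir type second-order symmetric pairs over cones. Mixed pairs, which contain a block of each type, were studied by Chandra et al. [5] in the first-order case, by Agarwal et al. [6] in the second-order case, and by Kailey and Gupta [7] over cones. The hypotheses of such results have needed repeated attention. Yang and Zhang [8] modified earlier second-order converse duality theorems, and Husain and Ahmad [9] removed inconsistencies from strong and converse theorems of Mond-Weir type. These papers repair particular statements. We know of no earlier lower bound that applies to all hypotheses of a given order.

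The main step of the strong duality theorem in [7] is to show that two auxiliary vectors $\bar p$ and $\bar r$ vanish at a local solution. Besides non-degeneracy, it uses a definite matrix of third derivatives for $\bar p$, and a sign condition involving $\bar r$ itself. We show that the first condition never holds and that the second is equivalent to $\bar r=0$.

We then ask how many derivatives a replacement must use. The non-degeneracy assumptions are kept. The replacement may be any condition on the $y$-derivatives of orders $2,\dots,k$ of the smooth kernels at the solution. It must work for all cones and matrices, and it must hold at some solution. The least $k$ is as follows.

| | $m_2=0$ | $m_2=1$ | $m_2=2$ | $m_2\ge3$ |
|---|---|---|---|---|
| $m_1=0$ | – | 2 | none | 5 |
| $m_1=1$ | none | none | none | none |
| $m_1\ge2$ | 5 | 5 | none | 5 |

The lower bound rests on the fact that a non-negative quartic form is convex along all lines in some direction. The upper bound comes from the square of the equation of a cusp. We extend both constructions to programmes that satisfy the weak duality assumptions of [7] globally. Apart from standard convex analysis, the tool taken from elsewhere is a third-order optimality test of Anandkumar and Ge [10].

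## NOTATIONS AND PRELIMINARIES

Smooth means $C^\infty$. We write $C^*$ for the positive polar of a cone $C$, and $\partial_p=p^T\nabla$. The $k$-jet of a function is its Taylor polynomial of degree $k$ at $0$, or its Taylor series if $k=\infty$. Hyperplanes pass through $0$.

In any dimension, $\zeta\ge0$ denotes a smooth function that equals $1$ near $0$ and is supported in the unit ball. If $R$ is smooth and $R(h)=O(|h|^3)$, then $\zeta(h/\varepsilon)R(h)$ has $C^2$ norm $O(\varepsilon)$.

For a smooth function $\psi$ on a Euclidean space $W$, put
$$T_h\psi(\xi)=\psi(h)+\nabla\psi(h)^T(\xi-h)+\tfrac12(\xi-h)^T\nabla^2\psi(h)(\xi-h).$$
Where $\nabla^2\psi(h)$ is non-singular, let $\eta_\psi(h)$ and $N_\psi(h)$ be the stationary point and stationary value of $T_h\psi$. Thus
$$N_\psi(h)=\psi(h)-\tfrac12r^T\nabla^2\psi(h)r,\qquad r=\eta_\psi(h)-h=-\nabla^2\psi(h)^{-1}\nabla\psi(h).$$
If $\nabla^2\psi(h)$ is negative semi-definite, $r$ is arbitrary and $a=-[\nabla\psi(h)+\nabla^2\psi(h)r]$, completing the square gives
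$$\psi(h)-\tfrac12r^T\nabla^2\psi(h)r\ \ge\ T_h\psi(\xi)+a^T(\xi-h)\quad\text{for all }\xi.\tag{1}$$
Direct differentiation gives, for $e\in W$ and $t>0$,
$$T_{te}\psi(0)=\frac{t^3}{2}\,\frac{d^2}{dt^2}\,\frac{\psi(te)}{t}.\tag{2}$$

**Definition 1.** A *section* is a smooth function $\varphi$ on $W$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $H=\nabla^2\varphi(0)$ non-singular. We write $\varphi(h)=\frac12h^THh+R(h)$ and denote the homogeneous Taylor terms of $R$ by $P_3,P_4,\dots$. For $p\in W$, put
$$\varphi_p(h)=\varphi(h)-p^THh,\qquad N_p=N_{\varphi_p}.$$
Note that $\eta_{\varphi_p}(0)=p$.

### Third-Order Test

A smooth function $N$ *passes the test* if its linear Taylor term at $0$ vanishes, its quadratic term is positive semi-definite, and its cubic term vanishes on the null space of the quadratic term. By [10], this holds if and only if $N(h)\ge N(0)-K|h|^4$ near $0$ for some constant $K$. In particular, it holds if $0$ is a local minimiser.

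**Definition 2.** A section is *rigid* if $N_p$ fails the test for every $p\ne0$. It is *$k$-flexible* if, for some section with the same $k$-jet and some $p\neq0$, the corresponding function $N_p$ has a local minimum at $0$.

The section on $W=\{0\}$ is rigid.

**Definition 3** [7]. Let $F$ be sublinear in its last argument, $\rho$ a real number and $d$ a real function. The function $\psi$ is *second-order $(F,\rho)$ convex* at $y$ if, for all $v$ and $q$,
$$\psi(v)-\psi(y)+\tfrac12q^T\nabla^2\psi(y)q-\rho d^2(v,y)\ \ge\ F\big(v,y;\nabla\psi(y)+\nabla^2\psi(y)q\big).$$
It is *second-order $(F,\rho)$ pseudo-convex* at $y$ if the left side is non-negative whenever the right side is.

## PROBLEM FORMULATION

Fix dimensions $n_1,n_2,m_1,m_2$ with $m_1+m_2\ge1$. These are $|J_1|,|J_2|,|K_1|,|K_2|$ in [7]. An *instance* consists of:

1. smooth kernels $f$ on $\mathbb R^{n_1}\times\mathbb R^{m_1}$ and $g$ on $\mathbb R^{n_2}\times\mathbb R^{m_2}$;
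2. closed convex cones $C_1,C_2,C_3,C_4$ with non-empty interiors in $\mathbb R^{n_1},\mathbb R^{n_2},\mathbb R^{m_1},\mathbb R^{m_2}$;
3. positive semi-definite matrices $D_i$ and $E_i$ of orders $n_i$ and $m_i$, for $i=1,2$.

**Primal Problem (SMP).** With $f$ evaluated at $(x^1,y^1)$ and $g$ at $(x^2,y^2)$, minimise $L_1+L_2$, where
$$L_1=f+((x^1)^TD_1x^1)^{1/2}-(y^1)^T[\nabla_yf+\nabla_{yy}f\,p]-\tfrac12p^T\nabla_{yy}f\,p,$$
$$L_2=g+((x^2)^TD_2x^2)^{1/2}-(y^2)^TE_2z^2-\tfrac12r^T\nabla_{yy}g\,r,$$
subject to
$$a^1:=-[\nabla_yf-E_1z^1+\nabla_{yy}f\,p]\in C_3^*,\qquad a^2:=-[\nabla_yg-E_2z^2+\nabla_{yy}g\,r]\in C_4^*,$$
$$(y^2)^Ta^2\le0,\qquad (z^i)^TE_iz^i\le1,\qquad x^i\in C_i\quad(i=1,2).$$

**Dual Problem (SMD).** With $f$ evaluated at $(u^1,v^1)$ and $g$ at $(u^2,v^2)$, maximise $M_1+M_2$, where
$$M_1=f-((v^1)^TE_1v^1)^{1/2}-(u^1)^T[\nabla_xf+\nabla_{xx}f\,q]-\tfrac12q^T\nabla_{xx}f\,q,$$
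$$M_2=g-((v^2)^TE_2v^2)^{1/2}+(u^2)^TD_2w^2-\tfrac12s^T\nabla_{xx}g\,s,$$
subject to
$$b^1:=\nabla_xf+D_1w^1+\nabla_{xx}f\,q\in C_1^*,\qquad b^2:=\nabla_xg+D_2w^2+\nabla_{xx}g\,s\in C_2^*,$$
$$(u^2)^Tb^2\le0,\qquad (w^i)^TD_iw^i\le1\quad(i=1,2),\qquad v^1\in C_3,\quad v^2\in C_4.$$

Each problem splits into two independent *blocks*, the Wolfe block ($i=1$) and the Mond-Weir block ($i=2$). We drop indices when working in one block. Conditions on variables of dimension zero are omitted.

**Definition 4.** A local optimal solution $(\bar x,\bar y,\bar z,\bar p,\bar r)$ of SMP is *regular* if, at this point, $\nabla_{yy}f$ is non-singular, $\nabla_{yy}g$ is definite and $\bar a^2\ne0$. Its sections $\varphi$ and $\gamma$ are $f(\bar x^1,\bar y^1+\cdot)$ and $g(\bar x^2,\bar y^2+\cdot)$ with their affine Taylor terms removed.

Theorem 3 of [7] assumes regularity and two further conditions:

- **(T)** One of the matrices $\partial(\nabla_{yy}f)/\partial y^1_i$ is definite at $(\bar x^1,\bar y^1)$.
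- **(S)** The number $\bar r^T(\nabla_yg-E_2\bar z^2)$ is $\ge0$ if $\nabla_{yy}g$ is positive definite, and $\le0$ if it is negative definite.

Its conclusion is:

- **(SD)** $\bar p=0$, $\bar r=0$, and for some $\bar w$ the point $(u,v,w,q,s)=(\bar x,\bar y,\bar w,0,0)$ is feasible for SMD with the same objective value.

**Definition 5.** An instance is *generalised convex* if both problems are feasible and the following weak duality assumptions of [7, Theorem 1] hold for every pair of feasible points.

- $f(\cdot,v^1)+(\cdot)^TD_1w^1$ is second-order $(F_1,\rho_1)$ convex at $u^1$, and $-f(x^1,\cdot)+(\cdot)^TE_1z^1$ is second-order $(F_2,\rho_2)$ convex at $y^1$.
- $g(\cdot,v^2)+(\cdot)^TD_2w^2$ is second-order $(G_1,\sigma_1)$ pseudo-convex at $u^2$, and $-g(x^2,\cdot)+(\cdot)^TE_2z^2$ is second-order $(G_2,\sigma_2)$ pseudo-convex at $y^2$.
- $F_1(x^1,u^1;a)+a^Tu^1$, $F_2(v^1,y^1;a)+a^Ty^1$, $G_1(x^2,u^2;a)+a^Tu^2$ and $G_2(v^2,y^2;a)+a^Ty^2$ are non-negative for $a$ in $C_1^*,C_3^*,C_2^*,C_4^*$ respectively.
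- $\rho_1d_1^2(x^1,u^1)+\rho_2d_2^2(v^1,y^1)\ge0$ and $\sigma_1d_3^2(x^2,u^2)+\sigma_2d_4^2(v^2,y^2)\ge0$.

By that theorem, $\sup\mathrm{SMD}\le\inf\mathrm{SMP}$ for such an instance. We consider three classes $\mathcal L\supset\mathcal C\supset\mathcal G$:

- $\mathcal L$: regular local solutions of arbitrary instances;
- $\mathcal C$: regular local solutions of generalised convex instances;
- $\mathcal G$: regular global solutions of generalised convex instances.

Membership in each class can be checked block by block.

**Definition 6.** For $2\le k\le\infty$, a *hypothesis of order $k$* is any set of pairs of $k$-jets. A solution *satisfies* it if the $k$-jets of its sections $(\varphi,\gamma)$ form a pair in the set. The hypothesis is *valid* for a class if every member satisfying it has property (SD). It is *non-vacuous* for the class if some member satisfies it.

For example, (T) has order three. Hypotheses may not refer to the gradient, the point or the cones, since with these data one could simply restate (SD).

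## RESULTS AND DISCUSSION

### Local Analysis

The quadratic function $T_h\varphi_p$ has value $-\frac12p^THp+T_hR(p)$ at $p$. Its gradient there is $\Delta(h)=\nabla R(h)+\nabla^2R(h)(p-h)$. Hence, for $h$ near $0$,
$$N_p(h)-N_p(0)=T_hR(p)-\tfrac12\Delta(h)^T\nabla^2\varphi(h)^{-1}\Delta(h).\tag{3}$$
Euler's identity gives
$$T_hP_j(p)=\tfrac12\partial_p^2P_j(h)-(j-2)\partial_pP_j(h)+\tfrac12(j-1)(j-2)P_j(h).\tag{4}$$

**Lemma 1.** Let $\varphi$ be a section.

(a) The linear Taylor term of $N_p$ is $\frac12\partial_p^2P_3$.

(b) If $P_3=0$, then
$$N_p(h)-N_p(0)=\tfrac12\partial_p^2P_4+\big(\tfrac12\partial_p^2P_5-2\partial_pP_4\big)+O(|h|^4).$$

(c) Adding a smooth function $U=O(|h|^6)$ to $\varphi$ changes $N_p$ by $\frac12\partial_p^2U+O(|h|^5)$. In particular, rigidity depends only on the 5-jet.

(d) If $N_0$ has a local minimum at $0$, then the first non-zero $P_j$, if there is one, is non-negative and of even degree. In particular, $P_3=0$ and $P_4\ge0$.

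**Proof.** We always have $\Delta=O(|h|)$, and $\Delta=O(|h|^2)$ if $P_3=0$. So (3) and (4) give (a) and (b).

In (c), $T_hU(p)=\frac12\partial_p^2U+O(|h|^5)$. Both $\Delta$ and the inverse Hessian change by $O(|h|^4)$, so the last term of (3) changes by $O(|h|^5)$.

In (d), $p=0$ gives $\Delta=O(|h|^{j-1})$. Hence $N_0=\frac12(j-1)(j-2)P_j+O(|h|^{j+1})$, and the claim follows. ∎

**Lemma 2.** Let $\varphi$ be a section on $W\ne\{0\}$.

(a) $\varphi$ is 5-flexible if and only if it is not rigid.

(b) If $N_0$ has a local minimum at $0$, then $\varphi$ is 4-flexible. If also $\dim W=1$ or $P_4$ is positive definite, then $\varphi$ is $\infty$-flexible.

(c) Let $\dim W\ge2$ and write $h=(h_1,h')$ with $h_1\in\mathbb R$. If
$$P_3=0,\qquad P_4=\alpha|h'|^4,\qquad P_5=-\alpha h_1^3|h'|^2,\qquad\alpha>0,$$
then $\varphi$ is rigid.

**Proof.** (a) A 5-flexible section is not rigid, by Lemma 1(c). Conversely, suppose $N_p(h)\ge N_p(0)-K|h|^4$ near $0$ for some $p\ne0$. We have $\partial_p^2|h|^6\ge6|p|^2|h|^4$. By Lemma 1(c), adding a large multiple of $|h|^6$ to $\varphi$ makes $0$ a local minimiser of $N_p$.

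(b) By Lemma 1(d), $P_3=0$ and $P_4\ge0$. Let $p$ minimise $P_4$ on the unit sphere, and put $\mu=P_4(p)\ge0$. The function $P_4-\mu|\cdot|^4$ is non-negative and vanishes at $p$, so its Hessian at $p$ is positive semi-definite. By the symmetry of the fourth derivative,
$$\partial_p^2P_4(h)=\partial_h^2P_4(p)\ge4\mu|h|^2\quad\text{for all }h.\tag{5}$$
Integrating twice in the direction $p$ gives a quintic form $\tilde P_5$ with $\partial_p^2\tilde P_5=4\partial_pP_4$. For the section $\frac12h^THh+P_4+\tilde P_5$, the function $N_p$ passes the test, by Lemma 1(b) and (5). Part (a) applied to this section shows that $\varphi$ is 4-flexible.

If $P_4$ is positive definite, then $\mu>0$. By (5), $N_p$ has a local minimum at $0$ for $\varphi$ itself.

Let $\dim W=1$. If the first non-zero term of $R$ is $\alpha h^j$, then $\alpha>0$ and $j\ge4$ is even. By (3) and (4),
$$N_1(h)-N_1(0)=\tfrac12j(j-1)\alpha h^{j-2}+O(|h|^{j-1}),$$
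so $0$ is a local minimiser. If all $P_j$ vanish, use the section $\frac12Hh^2$, for which $N_1$ is constant.

(c) Let $p=(p_1,p')\ne0$. By Lemma 1(b), the quadratic term of $N_p$ is
$$\alpha\big[2|p'|^2|h'|^2+4(p'^Th')^2\big].$$
If $p'\ne0$, this vanishes on the $h_1$-axis, where the cubic term equals $-\alpha|p'|^2h_1^3$. If $p'=0$, the quadratic term vanishes identically and the cubic term is $-3\alpha p_1^2h_1|h'|^2$. The test fails in both cases. ∎

The next lemma shows that the Mond-Weir block contains a Wolfe problem of one dimension less.

**Lemma 3.** Consider a local optimal solution of SMP.

(a) If $\nabla_{yy}f$ is non-singular there, then the function $N_{\bar p}$ of the section $\varphi$ has a local minimum at $0$.

(b) If the solution is regular and $m_2\ge1$, then $\nabla_{yy}g$ is negative definite and $\bar r\in V:=(\bar a^2)^\perp$. Moreover, the function $N_{\bar r}$ of the section $\gamma|_V$ has a local minimum at $0$.

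**Proof.** In a block with non-singular Hessian, $(x,y,z,a)$ are local coordinates.

(a) Fix $x,z,a$ and let $y=\bar y+h$. These points are feasible. Put $\psi(y)=f(\bar x,y)+y^T(\bar a-E\bar z)$. Then $\nabla\psi+\nabla^2\psi\,p=0$, so $L_1=N_\psi(y)+\text{const}$. Finally, $\psi(\bar y+h)=\varphi_{\bar p}(h)+\text{const}$.

(b) Put $H=\nabla_{yy}g(\bar x,\bar y)$. Fix $x,y,z$ and take $a=(1+\tau)\bar a$, which is feasible for small $|\tau|$. Then $r=\bar r-\tau H^{-1}\bar a$ and
$$L_2=\text{const}+\tau\,\bar a^T\bar r-\tfrac12\tau^2\,\bar a^TH^{-1}\bar a.$$
So $\bar a^T\bar r=0$, as in [7, (55)], and the definite matrix $H$ is negative definite.

Now put $\psi(y)=g(\bar x,y)-y^TE\bar z$. For small $h\in V$, take $y=\bar y+h$ and the unique $r\in V$ for which $\nabla\psi(y)+\nabla^2\psi(y)r$ is orthogonal to $V$. At $h=0$ this gives $r=\bar r$. By continuity, $a$ is a positive multiple of $\bar a$. Since $y^T\bar a=\bar y^T\bar a\le0$, the point is feasible. On $V$ we have $\psi(\bar y+h)=(\gamma|_V)_{\bar r}(h)+\text{const}$, so $L_2=N_{\bar r}(h)+\text{const}$. ∎

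**Theorem 1 (Conditions (T) and (S))**

If $m_1\ge1$, condition (T) fails at every local optimal solution of SMP at which $\nabla_{yy}f$ is non-singular. At a regular solution, (S) holds if and only if $\bar r=0$.

**Proof.** Lemmas 3(a) and 1(a) give $\partial_{\bar p}^2P_3=0$. That is, $\bar p^T[\partial(\nabla_{yy}f)/\partial y_i^1]\bar p=0$ for every $i$. Under (T) this forces $\bar p=0$. Lemma 1(d) then gives $P_3=0$, which contradicts (T).

By Lemma 3(b), $\bar r^T(\nabla_yg-E_2\bar z^2)=-\bar r^T\nabla_{yy}g\,\bar r$, and $\nabla_{yy}g$ is negative definite. This proves the second statement. ∎

**Theorem 2 (Strong duality)**

Suppose that a regular local solution of SMP satisfies the following hypothesis of order five:

- **(R)** $\varphi$ is rigid, and $\gamma|_V$ is rigid for every hyperplane $V\subset\mathbb R^{m_2}$.

Then (SD) holds. If the instance is generalised convex, the primal and dual points in (SD) are global optimal solutions.

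**Proof.** Lemma 3 and (R) give $\bar p=0$ and $\bar r=0$. What remains is a first-order argument, corresponding to the last part of the proof in [7].

Use the coordinates $(x,y,z,a)$. Up to terms quadratic in the distance from the solution,
$$L_1=f+(x^TDx)^{1/2}+y^T(a-Ez),\qquad L_2=g+(x^TDx)^{1/2}-y^TEz.$$
In either block, varying $z$ shows that $\bar z$ maximises $\bar y^TEz$ subject to $z^TEz\le1$. Hence $\bar y^TE\bar z=(\bar y^TE\bar y)^{1/2}$.

Let $c$ be the $x$-gradient of the kernel at the solution. Varying $x$ shows that $\bar x$ minimises the sublinear function $c^Tx+(x^TDx)^{1/2}$ over $C_i$. So this function is non-negative on $C_i$ and zero at $\bar x$. It is the support function of the compact convex set $\{c+Dw:w^TDw\le1\}$. By separation, this set contains a point $\bar b=c+D\bar w$ of $C_i^*$. Then
$$0\le\bar x^T\bar b\le c^T\bar x+(\bar x^TD\bar x)^{1/2}=0,$$
so $\bar x^T\bar b=0$ and $\bar x^TD\bar w=(\bar x^TD\bar x)^{1/2}=-c^T\bar x$.

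In the Wolfe block, $\bar a$ minimises $\bar y^Ta$ over $C_3^*$. Hence $\bar y\in C_3$ and $\bar y^T\bar a=0$.

In the Mond-Weir block, the $y$-gradient of $L_2$ is $-\bar a\ne0$. The constraint $y^Ta\le0$ is therefore active. For $e\in C_4^*$ and small $\tau\ge0$, the points
$$a=\bar a+\tau e,\qquad y=\bar y-\frac{a^T\bar y}{|a|^2}\,a$$
are feasible. Along this curve $L_2$ has derivative $e^T\bar y$ at $\tau=0$. Hence $\bar y\in C_4$.

Thus $(\bar x,\bar y,\bar w,0,0)$ is feasible for SMD. In each block, both objectives equal the value of the kernel plus $(\bar x^TD\bar x)^{1/2}-(\bar y^TE\bar y)^{1/2}$. The last assertion follows from weak duality. ∎

### Construction of Instances

Call a smooth function $\Phi$ on $W$ *admissible* if $\nabla^2\Phi$ is uniformly negative definite, $\eta_\Phi$ is bounded, and $N_\Phi(h)\ge\max\Phi$ for all $h\in W$. Given the first condition, the second holds whenever $\nabla\Phi(h)-\nabla^2\Phi(h)h$ is bounded.

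**Lemma 4.** In (a) and (b), let $\varphi$ be a section with $H$ negative definite, and let $p\ne0$.

(a) There is an admissible $\Phi$ that equals $\varphi_p$ near $0$ and has $N_\Phi(0)>\max\Phi$.

(b) If $P_3=0$ and $N_p$ has a local minimum at $0$, there is an admissible $\Phi$ that equals $\varphi_p$ near $0$ and has $N_\Phi(0)=\max\Phi$.

(c) If $\dim W\ge2$, there is an admissible rigid section $\Phi$ with $N_\Phi(0)=\max\Phi$.

**Proof.** (a) Put $\ell(h)=p^Th/|p|^2$. Choose a smooth $\theta$ on $\mathbb R$ that vanishes for $t\le\frac14$, such that $\theta'''$ is non-positive, not identically zero, and supported in $[\frac14,\frac12]$. For $\tau>\frac12$, Taylor's formula gives
$$T_t\theta(\tau)-\theta(\tau)=-\tfrac12\int_t^\tau(\tau-\sigma)^2\theta'''(\sigma)\,d\sigma\ge0\quad\text{for all }t.$$
For $t\le\frac14$ this expression is a positive constant.

The function $\Phi_0(h)=\frac12h^THh-p^THh+\delta\theta(\ell(h))$ has Hessian at most $H$. Its maximiser $h^*$ therefore tends to $p$ as $\delta\downarrow0$. Fix $\delta>0$ with $\ell(h^*)>\frac12$. Then $T_h\Phi_0(h^*)-\Phi_0(h^*)$ is non-negative for all $h$, and equals a constant $\beta>0$ where $\ell(h)\le\frac14$.

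Put $\Phi=\Phi_0+\zeta(h/\varepsilon)R(h)$. For small $\varepsilon$, the added term is supported in $\{\ell<\frac14\}$ and has $C^2$ norm $O(\varepsilon)$. So $\Phi$ is uniformly concave and still has maximiser $h^*$. Also
$$N_\Phi(h)\ge T_h\Phi(h^*)\ge\Phi(h^*),$$
with a margin of at least $\beta/2$ at $h=0$. Finally, $\theta$ is quadratic on each side of $[\frac14,\frac12]$, so $\nabla\Phi(h)-\nabla^2\Phi(h)h$ is bounded.

(b) We use the Legendre transformation. For a function $\psi$ with negative definite Hessian, put $c=-\nabla\psi(h)$ and $\chi(c)=\psi(h)+c^Th$. Then $\nabla\chi(c)=h$ and $\nabla^2\chi(c)=-\nabla^2\psi(h)^{-1}$, so
$$N_\psi(h)=T_c\chi(0),\qquad\eta_\psi(h)=\nabla\chi(c)-\nabla^2\chi(c)c.\tag{6}$$

Apply this to $\varphi_p$ near $h=0$, which corresponds to $\bar c=Hp\ne0$. Since $P_3=0$, we obtain $\chi=Q+\Omega_0$, where $Q$ is a strictly convex quadratic polynomial and $\Omega_0=O(|c-\bar c|^4)$. Local minimality means that $T_c\Omega_0(0)\ge0$ near $\bar c$. We extend $\Omega_0$ so that this inequality holds everywhere.

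Choose a linear form $\ell$ with $\ell(\bar c)=1$. Write points with $t=\ell(c)>0$ as $c=t(\bar c+e)$ with $e\in\ker\ell$, and put $\kappa(t,e)=\Omega_0(c)/t$. By (2), $\partial_t^2\kappa\ge0$ near $(1,0)$. Define
$$\kappa_\varepsilon(t,e)=\zeta\Big(\frac e\varepsilon\Big)\Big[\kappa(1,e)+(t-1)\partial_t\kappa(1,e)+\int_1^t(t-\sigma)\,\zeta\Big(\frac{\sigma-1}{\varepsilon}\Big)\partial_t^2\kappa(\sigma,e)\,d\sigma\Big].$$
For small $\varepsilon$ this is smooth on $\mathbb R\times\ker\ell$, convex in $t$, and equal to $\kappa$ near $(1,0)$.

The derivatives of $\kappa$ of order $i\le4$ are $O(\varepsilon^{4-i})$ for $|t-1|,|e|\le\varepsilon$. Hence $\kappa_\varepsilon$ has $C^2$ norm $O(\varepsilon)$ on $\{|t|\le3\}$. For $t\ge2$ it has the form $A(e)+tB(e)$, where $A$ and $B$ are supported in $\{|e|\le\varepsilon\}$ and have $C^2$ norm $O(\varepsilon)$.

Choose a smooth $\mu$ with $\mu(t)=0$ for $t\le\frac14$ and $\mu(t)=1$ for $t\ge\frac12$. Choose a smooth convex $\vartheta$ that is affine for $t\le\frac18$, vanishes for $t\ge\frac34$, and has $\vartheta''>0$ on $[\frac14,\frac12]$. Put
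$$\Omega(c)=t\big[\mu(t)\kappa_\varepsilon(t,e)+\delta\vartheta(t)\big],\qquad t=\ell(c),$$
where the first summand is zero for $t\le\frac14$. Then $\Omega$ is smooth on $W$ and equals $\Omega_0$ near $\bar c$.

For $t\le\frac18$, $\Omega$ is a quadratic polynomial vanishing at $0$. For $t\ge2$, it is a sum of homogeneous functions of degrees one and two. It follows that $\nabla^2\Omega=O(\delta+\varepsilon)$ uniformly on $W$, and that $\nabla\Omega(c)-\nabla^2\Omega(c)c$ is bounded.

Fix $\delta$ small, and then $\varepsilon$ much smaller. The bracket is then convex in $t$, because $\delta\vartheta''$ dominates on $[\frac14,\frac12]$. By (2), $T_c\Omega(0)\ge0$ for $t>0$. For $t\le0$ we have $T_c\Omega(0)=0$.

The Hessian of $Q+\Omega$ lies between two positive multiples of the identity. Hence
$$\Phi(h)=\min_c\,[Q(c)+\Omega(c)-c^Th]$$
is smooth and uniformly concave. It equals $\varphi_p$ near $0$, and its maximum is $Q(0)+\Omega(0)=Q(0)$. By (6), $\Phi$ is admissible and $N_\Phi(0)=Q(0)$.

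(c) Put
$$G(h)=\zeta(h)\big(|h'|^2-h_1^3\big)^2,\qquad U(h)=2\int_0^1(1-\lambda)\lambda^{-3}G(\lambda h)\,d\lambda.$$
Since $G=O(|h|^4)$, the function $U$ is smooth. For $|e|=1$ and $t>0$,
$$U(te)=2t\int_0^t(t-\sigma)\sigma^{-3}G(\sigma e)\,d\sigma.$$
By (2), $T_hU(0)=G(h)\ge0$. Outside the unit ball, $U$ is a sum of smooth homogeneous functions of degrees one and two. So $\nabla^2U$ and $\nabla U(h)-\nabla^2U(h)h$ are bounded.

For small $\varepsilon>0$, the section $\Phi=-\frac12|h|^2+\varepsilon U$ is thus uniformly concave with $\eta_\Phi$ bounded. Also $N_\Phi(h)\ge T_h\Phi(0)\ge0=\max\Phi=N_\Phi(0)$. Near $0$,
$$U=\tfrac13\big(|h'|^4-h_1^3|h'|^2\big)+\tfrac1{10}h_1^6,$$
so $\Phi$ is rigid by Lemma 2(c). ∎

**Lemma 5.** Let $\Phi$ be admissible on $W$, and let $N_\Phi$ have a local minimum at $0$.

(a) Let $W=\mathbb R^{m_1}$. For any cones $C_1,C_3$, there is a Wolfe block with a regular local solution at which $\bar p=\eta_\Phi(0)$ and whose section differs from $\Phi$ by an affine function.

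(b) Let $W$ be a hyperplane in $\mathbb R^{m_2}$. Let $\gamma$ be a section on $\mathbb R^{m_2}$ with $\nabla^2\gamma(0)$ negative definite and $\gamma|_W-\Phi$ affine near $0$. There is a Mond-Weir block with a regular local solution at which $\bar r=\eta_\Phi(0)$ and whose section equals $\gamma$ near $0$.

In both cases the block is generalised convex, the value at the solution is $N_\Phi(0)$, and the least primal value of the block is $\max\Phi$.

**Proof.** Write $\eta=\eta_\Phi$ and $N=N_\Phi$, and let $h^*$ maximise $\Phi$. We take $D=E=0$, $\bar x=0$, $\bar z=0$, and a kernel equal to $\frac12|x|^2$ plus a function of $y$.

The origin is then dual feasible. The assumptions in the variable $x$ hold with the functional $a^T(x-u)$ and $\rho_1=\sigma_1=0$. Indeed, the inequality of Definition 3 reduces to $\frac12|x-u-q|^2\ge0$.

(a) Since $\eta$ is bounded and $C_3$ has interior points, we can choose $\bar y$ with $\bar y+\eta(h)\in C_3$ for all $h$. Put $h=y-\bar y$ and
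$$f=\tfrac12|x|^2+\Phi(h),\qquad F_2(v,y;a)=a^T(\eta(h)-h),\qquad\rho_2=0.$$
Then $F_2+a^Ty=a^T(\bar y+\eta(h))\ge0$ for $a\in C_3^*$. Inequality (1) with $\xi=\eta(h)$, together with $N\ge\max\Phi$, shows that $-f(x,\cdot)$ is second-order $(F_2,0)$ convex everywhere.

The same inequality gives $L_1\ge N(h)$ at every feasible point. Equality holds when $x=0$ and $a=0$. Taking $h=0$ gives the local solution, and taking $h=h^*$ gives the least value.

(b) The form of the block is preserved by linear changes of the variable $y$. Choose coordinates $(h,t)$ in which $W=\{t=0\}$ and
$$\gamma(h,t)=\gamma(h,0)-\tfrac12t^2+\omega_0(h,t),\qquad\omega_0(h,0)=0,\quad\omega_0=O(|(h,t)|^3).$$
Let $C_4$ be the non-negative orthant in these coordinates. Put $\omega=\zeta((h,t)/\varepsilon)\,\omega_0$ and
$$\Gamma(h,t)=\Phi(h)-\Lambda t-\tfrac12t^2+\omega(h,t).$$
Fix $\varepsilon\le1$ so that $\Gamma$ is uniformly concave. This choice does not depend on $\Lambda$.

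Let $B$ be the closed ball of radius $\varepsilon$ about $0$. Define $\xi=(\eta(h),-|t|/2)$ for $(h,t)\in B$, and $\xi=(\eta(h),0)$ otherwise. The smooth function $(h,t,\tau)\mapsto T_{(h,t)}\omega(\eta(h),\tau)$ vanishes when $t=\tau=0$. Hence there is a constant $K$ with $|T_{(h,t)}\omega(\xi)|\le K|t|$ on $B$. We may also assume $|\partial_t\omega|\le K$.

Take $\Lambda=2K+1$. On $B$ we have
$$T_{(h,t)}\Gamma(\xi)\ge N(h)+\tfrac12\Lambda|t|-\tfrac18t^2-K|t|,$$
and off $B$ the left side equals $N(h)$. Therefore
$$T_{(h,t)}\Gamma(\xi)\ge N(h)\ \text{ everywhere},\qquad\Gamma(h,t)\le\max\Phi\ \text{ for }t\ge0.\tag{7}$$

Put $\nu=(h,t)+\lambda(\xi-(h,t))$. Here $\lambda=2$ on $B\cap\{t<0\}$, $\lambda=\frac23$ on $B\cap\{t>0\}$, and $\lambda=1$ elsewhere. Then $\nu$ is bounded and takes values in $W$. Choose $\bar y\in W$ such that $\bar y+\nu\in C_4$ for all $(h,t)$. With $(h,t)=y-\bar y$, set
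$$g=\tfrac12|x|^2+\Gamma(h,t),\qquad G_2(v,y;a)=a^T(\bar y+\nu-y)=\lambda\,a^T(\xi-(h,t)).$$
Then $G_2+a^Ty\ge0$ for $a\in C_4^*$. For any $r$ and $a=-[\nabla\Gamma+\nabla^2\Gamma\,r]$, (1) and (7) give
$$G_2(v,y;a)\ge0\ \Longrightarrow\ \Gamma-\tfrac12r^T\nabla^2\Gamma\,r\ge N(h)\ge\max\Phi.\tag{8}$$
This proves the required pseudo-convexity with $\sigma_2=-1$ and
$$d_4^2(v,y)=\max\{0,\ \Gamma(v-\bar y)-\max\Phi\}.$$
By (7), $d_4=0$ for $v\in C_4$. So the block is generalised convex.

Every primal feasible point has $G_2\ge-a^Ty\ge0$, and hence $L_2\ge N(h)$ by (8). At $x=0$, $y=\bar y$, $r=(\eta(0),0)$ we have $a=(0,\Lambda)$, $\bar y^Ta=0$ and $L_2=N(0)$. This point is therefore a regular local solution.

At $x=0$, $y=\bar y+(h^*,0)$, $r=0$ we have $a=(0,\Lambda-\partial_t\omega(h^*,0))$. This point is feasible and has value $\max\Phi$. ∎

### The Least Order

**Theorem 3 (Counterexamples with prescribed derivatives)**

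Let $4\le k\le\infty$, and let a solution in one of the classes $\mathcal L,\mathcal C,\mathcal G$ have sections $(\varphi,\gamma)$. Suppose that $\varphi$, or $\gamma|_V$ for some hyperplane $V$, is $k$-flexible. For the class $\mathcal G$, suppose also that this section has no cubic term.

Then the same class contains a solution with the same $k$-jets and $(\bar p,\bar r)\ne0$. For the class $\mathcal C$, this solution can be chosen with objective value strictly greater than the supremum of its dual problem.

**Proof.** Let $\tilde\varphi$ and $p\ne0$ be the section and vector given by flexibility. We replace the corresponding block and keep the other one.

Suppose first that $\nabla^2\tilde\varphi(0)$ is negative definite. In the Mond-Weir block this always holds, by Lemma 3(b). It also holds in the Wolfe block for $\mathcal C$ and $\mathcal G$. There Definition 3 bounds $-\frac12q^T\nabla_{yy}f\,q$ below by a function of at most linear growth in $q$, and the Hessian is non-singular.

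Extend $\tilde\varphi_p$ from a neighbourhood of $0$ to an admissible $\Phi$, using Lemma 4(b) for $\mathcal G$ and Lemma 4(a) otherwise. Then apply Lemma 5. In the Mond-Weir case use the section $\gamma+(\tilde\varphi-\gamma|_V)\circ\pi$, where $\pi$ is a linear projection onto $V$. It has the same $k$-jet as $\gamma$.

The auxiliary vector of the new block is $\eta_\Phi(0)=p\ne0$. With Lemma 4(b), the solution of the new block is global. With Lemma 4(a), its value strictly exceeds the least value of that block, and weak duality gives the assertion for $\mathcal C$.

It remains to treat a Wolfe block in $\mathcal L$ with an arbitrary non-singular Hessian. Take $D=E=0$ and $f=\frac12|x|^2+\tilde\varphi_p(h)$, where $h=y-\bar y$. Near $(h,a)=0$,
$$L_1=\tfrac12|x|^2+\bar y^Ta+\Theta(h,a),$$
where $\Theta$ is smooth, does not depend on $\bar y$, and satisfies $\Theta(h,0)=N_{\tilde\varphi_p}(h)$. Let $K$ be a local Lipschitz constant of $\Theta$. Choose $\bar y$ so that the ball of radius $K$ about $\bar y$ lies in $C_3$. Then $\bar y^Ta\ge K|a|$ on $C_3^*$. Hence $(x,h,z,a)=0$ is a local solution, and $\bar p=p$ there. ∎

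**Theorem 4 (Least order for strong duality)**

The following statements hold for each of the classes $\mathcal L$, $\mathcal C$ and $\mathcal G$.

*(i)* If $m_1=1$ or $m_2=2$, there is no valid non-vacuous hypothesis of any order, finite or infinite.

*(ii)* If $(m_1,m_2)=(0,1)$, the class is non-empty and all its members have property (SD). The least order is therefore two.

*(iii)* In all other cases, the least order of a valid non-vacuous hypothesis is five, and it is attained by (R).

Moreover, for $\mathcal L$ and $\mathcal C$, (R) is the weakest valid hypothesis of order five: every solution in the class that satisfies such a hypothesis satisfies (R).

**Proof.** *Lower bounds.* Let a solution satisfy a valid hypothesis of order $k$. Then $\bar p=0$ and $\bar r=0$. By Lemma 3, the function $N_0$ has a local minimum at $0$ for $\varphi$. If $m_2\ge1$, the same holds for $\gamma|_V$ with $V=(\bar a^2)^\perp$. By Lemma 1(d), these sections have no cubic term. Their domains have dimensions $m_1$ and $m_2-1$.

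In case (i), one of these dimensions is one, so that section is $\infty$-flexible by Lemma 2(b). In case (iii), one of them is positive, so that section is 4-flexible. Theorem 3 now gives a solution in the class that satisfies the same hypothesis and violates (SD). This is a contradiction for every $k$ in case (i), and for $k\le4$ in case (iii).

*Upper bounds.* Hypothesis (R) is valid by Theorem 2. In case (ii) it holds automatically, because the sections concerned have zero-dimensional domains. It remains to find a member of $\mathcal G$ satisfying (R) whenever $m_1\ne1$ and $m_2\ne2$. We build its two blocks separately.

If $m_i=0$, use the kernel $\frac12|x|^2$ with $D=0$ and $\bar x=0$. If $m_1\ge2$, use Lemmas 4(c) and 5(a). If $m_2=1$, use Lemma 5(b) with $W=\{0\}$, $\Phi=0$ and $\gamma=-\frac12t^2$.

If $m_2\ge3$, take $\Phi$ from Lemma 4(c) on $W=\{t=0\}$, and apply Lemma 5(b) to
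$$\gamma(h,t)=\Phi(h)-\tfrac12t^2+t\big(|h|^2+t^2\big).$$
The cubic term of $\gamma$ is $P_3=t(|h|^2+t^2)$. Suppose that $\gamma|_V$ is not rigid for some hyperplane $V$. By Lemma 1(a), there is a non-zero $r\in V$ such that $\partial_r^2P_3$ vanishes on $V$. Evaluating at $r$ gives $P_3(r)=0$, so $r\in W$. Then $\partial_r^2P_3=2|r|^2t$, so $V=W$. But $\gamma|_W=\Phi$ is rigid, a contradiction. Hence (R) holds.

In each use of Lemma 5 we have $N_\Phi(0)=\max\Phi$, so the solution is global.

*Weakest hypothesis.* Let a solution in $\mathcal L$ or $\mathcal C$ violate (R). By Lemma 2(a), $\varphi$ or some $\gamma|_V$ is 5-flexible. By Theorem 3, its pair of 5-jets belongs to no valid hypothesis. ∎

**Theorem 5 (Converse duality)**

Let $n_1+n_2\ge1$. Call a local solution of SMD regular if $\nabla_{xx}f$ is non-singular, $\nabla_{xx}g$ is definite and $\bar b^2\ne0$. Form its sections from $-f(\bar u^1+\cdot,\bar v^1)$ and $-g(\bar u^2+\cdot,\bar v^2)$.

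Then Theorems 2 and 4 hold with SMP and SMD interchanged, with $(\bar q,\bar s)$ in place of $(\bar p,\bar r)$, and with $(n_1,n_2)$ in place of $(m_1,m_2)$.

**Proof.** Minimising $-M_1-M_2$ is the problem SMP for the kernels $(v,u)\mapsto-f(u,v)$ and $(v,u)\mapsto-g(u,v)$. Here $D_i$ is exchanged with $E_i$, and $(C_1,C_2)$ with $(C_3,C_4)$. Definition 5 is invariant under this exchange. ∎

### Special Cases

1. If $n_2=m_2=0$, the pair is of Wolfe type. The least order is five for $m_1\ge2$, and none exists for $m_1=1$. Our Wolfe blocks have $D=E=0$ and arbitrary cones. So the same answer holds for the differentiable pair over any fixed cones, including non-negative orthants.

2. If $n_1=m_1=0$, the pair is of Mond-Weir type. The least order is two for $m_2=1$ and five for $m_2\ge3$, and none exists for $m_2=2$. Here the lower bound uses a simplicial cone $C_4$ adapted to the jet. We make no claim for a cone fixed in advance.

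3. Let $m_1\ge1$. By Lemma 2(b) and Theorem 3, no valid hypothesis of any order holds at a solution where the quartic term of $\varphi$ is positive definite. The degeneracy of the quartic term in Lemma 2(c) is therefore unavoidable.

## CONCLUSIONS

For smooth kernels and regular solutions, we have determined in every dimension the least order of a satisfiable condition on the second and higher $y$-derivatives that gives the strong duality conclusion of [7] for all cones and matrices. Except when the only $y$-variable is a single Mond-Weir variable, this order is five or does not exist. Adding the weak duality assumptions does not lower it, even when the solution is also required to be global. The corresponding order for multi-objective mixed pairs is left open.

## REFERENCES

1. G. B. Dantzig, E. Eisenberg and R. W. Cottle, "Symmetric dual nonlinear programs", *Pacific J. Math.*, **1965**, *15*, 809-812.
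2. O. L. Mangasarian, "Second- and higher-order duality in nonlinear programming", *J. Math. Anal. Appl.*, **1975**, *51*, 607-620.
3. B. Mond, "Second order duality for nonlinear programs", *Opsearch*, **1974**, *11*, 90-99.
4. T. R. Gulati, S. K. Gupta and I. Ahmad, "Second-order symmetric duality with cone constraints", *J. Comput. Appl. Math.*, **2008**, *220*, 347-354.
5. S. Chandra, I. Husain and Abha, "On mixed symmetric duality in mathematical programming", *Opsearch*, **1999**, *36*, 165-171.
6. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, "Generalized second-order mixed symmetric duality in nondifferentiable mathematical programming", *Abstr. Appl. Anal.*, **2011**, Article ID 103597.
7. N. Kailey and S. K. Gupta, "Non-differentiable second-order mixed symmetric duality with cone constraints", *Maejo Int. J. Sci. Technol.*, **2012**, *6*, 356-371.
8. X. M. Yang and P. Zhang, "On second-order converse duality for a nondifferentiable programming problem", *Bull. Austral. Math. Soc.*, **2005**, *72*, 265-270.
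9. Z. Husain and I. Ahmad, "Note on Mond-Weir type nondifferentiable second order symmetric duality", *Optim. Lett.*, **2008**, *2*, 599-604.
10. A. Anandkumar and R. Ge, "Efficient approaches for escaping higher order saddle points in non-convex optimization", **2016**, arXiv:1602.05908.
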